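# A short proof of local asymptotic normality for stationary hidden Markov models

Claude

*Autonomous unpublished manuscript*

Bickel and Ritov proved in 1996 that hidden Markov models with finitely many states are locally asymptotically normal, with a polynomial rate for the remainder. We give a short proof of their theorem. Each observation is conditioned on only its last $O(\log n)$ predecessors before the log-likelihood is differentiated, so that crude bounds on the derivatives suffice. The remainder is shown to be $O(n^{-1/2}\log^3 n)$ in mean, uniformly over bounded sets of local parameters, which improves the original rate.

*Keywords:* forgetting; hidden Markov models; local asymptotic normality; Markov approximation

## 1. Introduction and basic results

A hidden Markov model describes a Markov chain seen through noise. Such models are standard in speech recognition, biophysics and genetics (see Cappé *et al.* 2005). Their likelihood theory began with Baum and Petrie (1966), who treated observations with finitely many values. For general observations, Bickel and Ritov (1996, Theorem 1.1) established local asymptotic normality (LAN) with a rate for the remainder. Their proof cuts the data into blocks, conditions on the hidden state at the start of each block, and takes more than twenty lemmas.

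The standard later proofs differentiate the exact log-likelihood and then show that its derivatives forget the remote past. Bickel *et al.* (1998) and Douc *et al.* (2004) write the Hessian in terms of conditional means and covariances, construct its stationary approximation, and prove a locally uniform law of large numbers for it; see also Cappé *et al.* (2005, Chapter 12). This gives LAN without a rate. Le Gland and Mevel (2000) and Douc and Matias (2001) work instead with the ergodicity of an extended chain that carries the filter and its derivatives. Higher derivatives are analysed by Bickel *et al.* (2002) and Tadić and Doucet (2018).

Here we truncate first and differentiate afterwards. Conditioning each observation on only $k$ predecessors changes its log-density by an amount exponentially small in $k$. The $j$th derivative of the truncated term is of order at most $k^j$, by the chain rule alone. For $k$ of order $\log n$, these two facts permit a Taylor expansion just as for independent observations. We need no conditional covariances, no stationary limit of the Hessian, no uniform law of large numbers and no extended chain. The only limit theorem we quote is the martingale central limit theorem.

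The ingredients have precedents. Lemma 2.1 is the forgetting bound of Baum and Petrie, in the data-independent form of Douc *et al.* (2004, Lemmas 1–3), who adapt Del Moral and Guionnet (2001); we include its proof. Finite windows are used for non-asymptotic bounds by Yang *et al.* (2017) and Lehéricy (2018). Lemma 2.3 rests on Fisher's identity for the score and on Landau's classical argument for bounding a first derivative by the function and its second derivative. The closest precedent for that step is Cheng (2026, Proposition 2.4), who uses finite differences and polynomial bounds to pass from forgetting of the filter of a switching diffusion to forgetting of its first two derivatives. Our contribution is the arrangement, in which forgetting has to be transferred only to the first derivative, and only at the true parameter.

The rest of this section gives the model and the results. Section 2 states four lemmas and deduces the theorem from them. Section 3 proves the lemmas.

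Let $\Theta\subset R^p$ be open. Under $P_\vartheta$, $\vartheta\in\Theta$, the sequence $(X_i,Y_i)$, $-\infty<i<\infty$, has the following structure.

(i) $(X_i)$ is a stationary Markov chain on $\{1,\dots,K\}$ with transition probabilities $\alpha_\vartheta(a,b)$ and marginal law $\pi_\vartheta$.

(ii) Given the chain, the $Y_i$ are independent, and $Y_i$ has density $g_\vartheta(\cdot\,|X_i)$ with respect to a $\sigma$-finite measure $\nu$.

Only $Y_1,\dots,Y_n$ are observed; their joint density is $g_\vartheta(y_1,\dots,y_n)$. Fix $\vartheta_0$, and write $P_0$, $\mathrm E_0$ and $\|\cdot\|_q$ for probability, expectation and $L_q$ norm under $\vartheta_0$. We assume the following on some ball $U=\{|\vartheta-\vartheta_0|\le\delta\}\subset\Theta$.

**Assumption 1.** *Each $\alpha_\vartheta(a,b)$ is positive and three times continuously differentiable in $\vartheta$.*

The same is then true of $\pi_\vartheta(a)$, which is a rational function of the transition probabilities.

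**Assumption 2.** *Each $g_\vartheta(y|a)$ is positive and three times differentiable in $\vartheta$.*

**Assumption 3.** *Let $q_j(y)$ be the supremum, over $a$ and $\vartheta\in U$, of the absolute values of the $j$th-order partial derivatives of $\log g_\vartheta(y|a)$. For some $\lambda>0$,*

$$\mathrm E_0e^{\lambda q_1(Y_1)}<\infty,\qquad \mathrm E_0q_2^2(Y_1)<\infty,\qquad \mathrm E_0q_3^2(Y_1)<\infty.$$

Let $\mathcal F_i=\sigma(Y_t:t\le i)$, and put

$$\xi_m=\nabla\log g_{\vartheta_0}(Y_m|X_m)+\nabla\log\alpha_{\vartheta_0}(X_m,X_{m+1}).$$

The information is defined as in Bickel and Ritov (1996, (1.8)–(1.10)):

$$W_m=\mathrm E_0(\xi_m|\mathcal F_1)-\mathrm E_0(\xi_m|\mathcal F_0),\qquad W=\sum_{m=-\infty}^1W_m,\qquad I(\vartheta_0)=\mathrm E_0WW^{\mathrm T}.\tag{1.1}$$

Let $\Delta_n=n^{-1/2}\nabla\log g_{\vartheta_0}(Y_1,\dots,Y_n)$, and define $R_n(\tau)$ by

$$\log\frac{g_{\vartheta_0+\tau/\sqrt n}}{g_{\vartheta_0}}(Y_1,\dots,Y_n)=\tau^{\mathrm T}\Delta_n-\tfrac12\tau^{\mathrm T}I(\vartheta_0)\tau+R_n(\tau).\tag{1.2}$$

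**Theorem 1.1.** *Under Assumptions 1–3, the series in (1.1) converges almost surely and in $L_2(P_0)$, and*

$$\mathrm E_0\Delta_n=0,\qquad \mathrm E_0\Delta_n\Delta_n^{\mathrm T}\to I(\vartheta_0),\qquad \Delta_n\to\mathcal N(0,I(\vartheta_0))\ \text{ in law under }P_0.\tag{1.3}$$

*For every $M<\infty$ there is a $C<\infty$ such that, for all large $n$,*

$$\mathrm E_0\sup_{|\tau|\le M}|R_n(\tau)|\le Cn^{-1/2}(\log n)^3.\tag{1.4}$$

**Corollary 1.1.** *Under Assumptions 1–3, let $|\tau_n|=O(1)$, $\gamma<1$, and let $(e_n)$ be any positive sequence. Then, for all large $n$,*

$$P_0\big(|R_n(\tau_n)|\ge n^{-\gamma/2}/e_n\big)<e_n.\tag{1.5}$$

These statements contain Theorem 1.1 of Bickel and Ritov. That theorem has matrices $J_n\to I(\vartheta_0)$ in the quadratic term, and we may take $J_n=I(\vartheta_0)$. It asserts (1.5) with $\max\{e_n,n^{-1}\}$ on the right and for $\gamma<2(1-16/r)/5<2/5$, where $r$ is a moment exponent. (The printed statement has $<$ inside the probability. This is a misprint, as their (2.8), their Lemma 2.1 and the proof of their Corollary 1.1 show.) Since (1.4) is uniform, $\tau_n$ may also be chosen from the data within a bounded set.

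### Discussion of assumptions

Our assumptions follow from Assumptions 1, 2, 3 and 5 of Bickel and Ritov. Their Assumption 4, which requires a moment of order $r>32$ for the ratios $g_\vartheta(Y_1|a)/g_\vartheta(Y_1|b)$, is not used. Douc *et al.* (2004) already noted that forgetting needs no condition of this kind. The exponential moment serves only to give $q_1$ a fourth moment and to justify differentiating $\int g_\vartheta(y|a)\,\nu(\mathrm dy)$ under the integral sign. The matrix $I(\vartheta_0)$ may be singular. Like the original proof, ours uses three derivatives, whereas two suffice for the results without a rate in Bickel *et al.* (1998) and Douc *et al.* (2004).

## 2. Proof of Theorem 1.1

Shrink $\delta$ so that $2p\delta\le\lambda$. Choose $\epsilon\in(0,1)$ with $\alpha_\vartheta(a,b)\ge\epsilon$ on $U$ for all $a,b$, and put

$$\kappa=1-\epsilon,\qquad \rho=\kappa^{1/3}.$$

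By an *initial law* we mean a probability vector on the states whose entries are all at least $\epsilon$. In particular $\pi_\vartheta=\pi_\vartheta\alpha_\vartheta$ is an initial law.

Let $Q=c+q_1+q_2^{1/2}+q_3^{1/3}$. For a large enough constant $c\ge1$, all partial derivatives of order $j=1,2,3$ of $\log\pi_\vartheta(a)$, $\log\alpha_\vartheta(a,b)$ and $\log g_\vartheta(y|a)$ are bounded on $U$ by $Q(y)^j$. By Assumption 3,

$$S_{i,k}=\sum_{m=i-k}^iQ(Y_m)\qquad\text{satisfies}\qquad\|S_{i,k}\|_4\le C(k+1).\tag{2.1}$$

Here and below, $C$ denotes constants that depend only on the model, $\vartheta_0$ and $M$.

If the chain is started at time $s$ with law $\mu$, the likelihood of $Y_s,\dots,Y_t$ is

$$G^\mu_{s,t}(\vartheta)=\sum_{x_s,\dots,x_{t+1}}\mu(x_s)\prod_{m=s}^tg_\vartheta(Y_m|x_m)\,\alpha_\vartheta(x_m,x_{m+1}),\tag{2.2}$$

with $G^\mu_{s,s-1}=1$. For $k\ge0$, the log-density of $Y_i$ given its $k$ predecessors is

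$$\ell^\mu_{i,k}(\vartheta)=\log\frac{G^\mu_{i-k,i}(\vartheta)}{G^\mu_{i-k,i-1}(\vartheta)}=\log\sum_bw(b)\,g_\vartheta(Y_i|b).\tag{2.3}$$

Here $w$ is the conditional law of $X_i$ given $Y_{i-k},\dots,Y_{i-1}$, computed under $\vartheta$ with $X_{i-k}\sim\mu$. We drop the superscript when $\mu=\pi_\vartheta$, and write

$$s_{i,k}=\nabla\ell_{i,k}(\vartheta_0),\qquad H_{i,k}=\nabla^2\ell_{i,k}(\vartheta_0).$$

Then

$$\log g_\vartheta(Y_1,\dots,Y_n)=\sum_{i=1}^n\ell_{i,i-1}(\vartheta),\qquad\Delta_n=n^{-1/2}\sum_{i=1}^ns_{i,i-1}.\tag{2.4}$$

The argument has four steps.

I. Replace $\ell_{i,i-1}$ by $\ell_{i,k}$, with $k$ of order $\log n$.

II. Expand $\ell_{i,k}$ to second order.

III. Compare the linear terms with stationary martingale differences.

IV. Replace the quadratic term by its mean.

Each step uses one of the following lemmas.

**Lemma 2.1.** *For all $\vartheta\in U$, $0\le k\le k'$, all initial laws $\mu,\mu'$ and all values of the observations,*

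$$|\ell^\mu_{i,k}(\vartheta)-\ell^{\mu'}_{i,k'}(\vartheta)|\le\kappa^k/\epsilon.$$

**Lemma 2.2.** *Suppose that $\mu=\pi_\vartheta$, or that $\mu$ is an initial law not depending on $\vartheta$. Then the partial derivatives of $\ell^\mu_{i,k}$ of order $j=1,2,3$ are bounded on $U$ by $CS_{i,k}^j$.*

**Lemma 2.3.** *The series $W=W(Y_1,Y_0,\dots)$ converges almost surely and in $L_2(P_0)$. If $Z_i=W(Y_i,Y_{i-1},\dots)$, then $\|s_{i,k}-Z_i\|_2\le C\rho^k$ for all $k\ge0$.*

**Lemma 2.4.** *For all $k\ge0$ we have $\mathrm E_0s_{i,k}=0$ and*

$$\Big\|\frac1n\sum_{i=1}^nH_{i,k}+I(\vartheta_0)\Big\|_2\le C\{n^{-1/2}(k+1)^{5/2}+\rho^k\}.$$

We also use the central limit theorem of Billingsley (1961): if $(\zeta_i)$ is a stationary ergodic sequence of real, square-integrable martingale differences, then $n^{-1/2}\sum_{i=1}^n\zeta_i$ converges in law to $\mathcal N(0,\mathrm E\zeta_1^2)$.

**Proof of Theorem 1.1.** Each $W_m$ is $\mathcal F_1$-measurable and has conditional mean zero given $\mathcal F_0$. By Lemma 2.3, the $Z_i$ are therefore stationary martingale differences with covariance $I(\vartheta_0)$. They are ergodic because $(Y_i)$ is (Lemma 3.2). So $n^{-1/2}\sum_{i=1}^nZ_i$ has covariance $I(\vartheta_0)$ and, by Billingsley's theorem applied to linear combinations, converges in law to $\mathcal N(0,I(\vartheta_0))$. By (2.4) and Lemma 2.3,

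$$\Big\|\Delta_n-n^{-1/2}\sum_{i=1}^nZ_i\Big\|_2\le Cn^{-1/2}\sum_{i=1}^n\rho^{i-1}\to0.$$

Since $\mathrm E_0\Delta_n=0$ by Lemma 2.4, this proves (1.3).

For (1.4), let $k=\lceil\log n/\log(1/\rho)\rceil$, so that $\kappa^k\le\rho^k\le1/n$. Take $n$ so large that $1\le k<n$ and $Mn^{-1/2}\le\delta$. Put $h=\tau/\sqrt n$ and $D_{i,j}=\ell_{i,j}(\vartheta_0+h)-\ell_{i,j}(\vartheta_0)$. By (1.2) and (2.4), $R_n(\tau)=T_1+T_2+T_3+T_4$, where

$$\begin{aligned}
T_1&=\sum_{i=1}^n(D_{i,i-1}-D_{i,k}), &\qquad T_2&=\sum_{i=1}^n\big(D_{i,k}-h^{\mathrm T}s_{i,k}-\tfrac12h^{\mathrm T}H_{i,k}h\big),\\
T_3&=h^{\mathrm T}\sum_{i=1}^n(s_{i,k}-s_{i,i-1}), & T_4&=\tfrac12\tau^{\mathrm T}\Big(\frac1n\sum_{i=1}^nH_{i,k}+I(\vartheta_0)\Big)\tau.
\end{aligned}$$

All suprema below are over $|\tau|\le M$.

I. A term of $T_1$ with $i>k$ is at most $2\kappa^k/\epsilon$ in absolute value, by Lemma 2.1. A term with $i\le k$ is at most $C|h|S_{i,k}$, by Lemma 2.2. Hence, by (2.1),

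$$\mathrm E_0\sup|T_1|\le C(n\kappa^k+k^2n^{-1/2})\le Ck^2n^{-1/2},\tag{a}$$

where we used $\kappa^k=\rho^{3k}\le n^{-3}$.

II. Taylor's theorem and Lemma 2.2 give

$$\mathrm E_0\sup|T_2|\le Cn^{-3/2}\sum_{i=1}^n\mathrm E_0S_{i,k}^3\le Ck^3n^{-1/2}.\tag{b}$$

III. Comparing both scores with $Z_i$ by Lemma 2.3, we get

$$\mathrm E_0\sup|T_3|\le Cn^{-1/2}\sum_{i=1}^n(\rho^k+\rho^{i-1})\le Cn^{-1/2}.\tag{c}$$

IV. Lemma 2.4 gives

$$\mathrm E_0\sup|T_4|\le Ck^{5/2}n^{-1/2}.\tag{d}$$

Since $k\le C\log n$, adding (a)–(d) yields (1.4). □

**Proof of Corollary 1.1.** By (1.4) and Markov's inequality, the probability in (1.5) is at most $Cn^{(\gamma-1)/2}(\log n)^3e_n$. The factor multiplying $e_n$ tends to zero. □

## 3. Further lemmas and proofs

We shall use Doeblin's contraction argument twice. Suppose that every row of a stochastic matrix dominates $\epsilon$ times one fixed probability vector. The matrix is then $\epsilon$ times a stochastic matrix with identical rows, plus $\kappa$ times another stochastic matrix. It therefore multiplies the total variation distance between any two laws by at most $\kappa$.

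The next two lemmas are standard, and are proved for completeness.

**Lemma 3.1.** *For each $a$, the first and second partial derivatives of $g_\vartheta(y|a)$ at $\vartheta_0$ have $\nu$-integral zero.*

**Proof of Lemma 3.1.** On $U$ we have $g_\vartheta(y|a)\le e^{p\delta q_1(y)}g_{\vartheta_0}(y|a)$. So the first and second partial derivatives are bounded on $U$ by $2Q^2(y)e^{\lambda q_1(y)/2}g_{\vartheta_0}(y|a)$. The integral of this bound is at most $2\epsilon^{-1}\mathrm E_0\{Q^2(Y_1)e^{\lambda q_1(Y_1)/2}\}$, which is finite by the Cauchy–Schwarz inequality. We may thus differentiate $\int g_\vartheta(y|a)\,\nu(\mathrm dy)=1$ twice under the integral sign. □

**Lemma 3.2.** *Let $d\ge1$, and let $A$ and $B$ be real square-integrable functions of $(X_t,Y_t)_{t\le0}$ and $(X_t,Y_t)_{t\ge d}$ respectively. Then*

$$|\mathrm{cov}_0(A,B)|\le2\epsilon^{-1}\kappa^d\|A\|_1\|B\|_1.$$

*In particular, the sequence $(X_i,Y_i)$ is mixing, and hence ergodic.*

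**Proof of Lemma 3.2.** The function $\psi(b)=\mathrm E_0(B|X_d=b)$ is bounded by $\|B\|_1/\epsilon$. By the Markov property,

$$\mathrm{cov}_0(A,B)=\mathrm E_0\Big[A\sum_b\{\alpha_{\vartheta_0}^d(X_0,b)-\pi_{\vartheta_0}(b)\}\psi(b)\Big],$$

where $\alpha^d_{\vartheta_0}$ is the $d$-step transition matrix. Doeblin's argument gives $\sum_b|\alpha^d_{\vartheta_0}(a,b)-\pi_{\vartheta_0}(b)|\le2\kappa^d$ for every $a$. □

**Proof of Lemma 2.1.** Fix $\vartheta$ and the observations, and suppose first that $k'=k$. Let $\beta_t(b)$ be the density of $Y_t,\dots,Y_{i-1}$ given $X_t=b$, with $\beta_i\equiv1$. Given $Y_{i-k},\dots,Y_{i-1}$, the probability of a path $(x_{i-k},\dots,x_i)$ is proportional to the corresponding summand of $G^\mu_{i-k,i-1}$. The path is therefore a Markov chain, and its transition probabilities from time $t-1$ to time $t$ are

$$\frac{\alpha_\vartheta(a,b)\beta_t(b)}{\sum_{b'}\alpha_\vartheta(a,b')\beta_t(b')}\ \ge\ \epsilon\,\frac{\beta_t(b)}{\sum_{b'}\beta_t(b')},\qquad i-k<t\le i.$$

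These $k$ matrices do not involve $\mu$. By Doeblin's argument, the weights $w,w'$ in (2.3) that correspond to $\mu,\mu'$ satisfy $|w(b)-w'(b)|\le\kappa^k$.

Both $w$ and $w'$ have entries at least $\epsilon$: for $k\ge1$ the last transition matrix is $\alpha_\vartheta$, and for $k=0$ they equal $\mu$ and $\mu'$. Hence $w\le(1+\kappa^k/\epsilon)w'$, and likewise with $w$ and $w'$ exchanged. Substituting in (2.3) proves the bound.

If $k'>k$, then $\ell^{\mu'}_{i,k'}(\vartheta)=\ell^{\mu''}_{i,k}(\vartheta)$, where $\mu''$ is the conditional law of $X_{i-k}$ given $Y_{i-k'},\dots,Y_{i-k-1}$ when $X_{i-k'}\sim\mu'$. This is an initial law. It depends on $\vartheta$ and the observations, but these are fixed, so the first case applies. □

**Proof of Lemma 2.2.** Write $S=S_{i,k}$, let $G$ be either of the two likelihoods in (2.3), and let $\partial^j$ stand for any partial derivative of order $j\in\{1,2,3\}$. Each summand in (2.2) has the form $e^{z(\vartheta)}$, where

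$$|\partial^jz|\le3\sum_{m=i-k}^iQ(Y_m)^j\le3S^j.$$

The chain rule gives $|\partial^je^z|\le CS^je^z$. Summing over paths, we get $|\partial^jG|\le CS^jG$. Finally, $\partial^j\log G$ is a fixed linear combination of products of ratios $\partial^lG/G$ whose orders $l$ add up to $j$. So $|\partial^j\log G|\le CS^j$. □

**Proof of Lemma 2.3.** By stationarity we may take $i=1$. We first show that the partial sums $V_k=\sum_{m=1-k}^1W_m$ are themselves scores. Let

$$\mu_k(a)=P_0(X_{1-k}=a\,|\,\mathcal F_{-k}).$$

This is a random initial law that does not depend on $\vartheta$. Let $t\in\{0,1\}$. By the Markov property and Bayes's rule, the summands of $G^{\mu_k}_{1-k,t}(\vartheta_0)$, divided by their sum, are the conditional probabilities of the paths of $(X_{1-k},\dots,X_{t+1})$ given $\mathcal F_t$. Differentiating the finite sum (2.2) therefore gives Fisher's identity,

$$\nabla\log G^{\mu_k}_{1-k,t}(\vartheta_0)=\sum_{m=1-k}^t\mathrm E_0(\xi_m|\mathcal F_t).\tag{a}$$

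Also $\mathrm E_0(\xi_1|X_1,\mathcal F_0)=0$, by Lemma 3.1 and because the rows of $\alpha_\vartheta$ sum to one. Subtracting (a) for $t=0$ from (a) for $t=1$, we obtain

$$\nabla\ell^{\mu_k}_{1,k}(\vartheta_0)=V_k.\tag{b}$$

Now let $k'\in\{k,k+1\}$ and $f=\ell_{1,k}-\ell^{\mu_{k'}}_{1,k'}$. On $U$ we have $|f|\le\kappa^k/\epsilon$ by Lemma 2.1, and the second partial derivatives of $f$ are bounded by $CS^2_{1,k+1}$ by Lemma 2.2. Taylor's theorem along each coordinate axis, with step $u=\delta\kappa^{k/2}$, gives

$$|\nabla f(\vartheta_0)|\le C\big(\kappa^k/u+uS^2_{1,k+1}\big)\le C\kappa^{k/2}S^2_{1,k+1}.\tag{c}$$

By (b), (c) and (2.1),

$$\|s_{1,k}-V_{k'}\|_2\le C(k+2)^2\kappa^{k/2}\le C\rho^k,\qquad k'=k,\,k+1.\tag{d}$$

It follows that $\|V_{k+1}-V_k\|_2\le C\rho^k$. These norms are summable, and $V_0\in L_2$ by (b) and Lemma 2.2. So $V_k$ converges almost surely and in $L_2$, and $\|V_k-W\|_2\le C\rho^k$. Together with (d), this proves the lemma. □

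**Proof of Lemma 2.4.** Hold $Y_{i-k},\dots,Y_{i-1}$ fixed and regard $\exp\ell_{i,k}(\vartheta)$ as a function of $Y_i$. At $\vartheta_0$ it is the true conditional density of $Y_i$. By (2.3) it is a finite mixture of the $g_\vartheta(\cdot\,|b)$, with twice differentiable weights that sum to one. By Lemma 3.1, its first two derivatives at $\vartheta_0$ integrate to zero. Taking expectations, which exist by Lemma 2.2, we find

$$\mathrm E_0s_{i,k}=0,\qquad\mathrm E_0H_{i,k}=-\mathrm E_0s_{i,k}s_{i,k}^{\mathrm T}.$$

Lemma 2.3 and the Cauchy–Schwarz inequality now give

$$|\mathrm E_0H_{i,k}+I(\vartheta_0)|=|\mathrm E_0(Z_iZ_i^{\mathrm T}-s_{i,k}s_{i,k}^{\mathrm T})|\le C\rho^k.\tag{a}$$

Let $A_i$ be a fixed entry of $H_{i,k}$. The sequence $(A_i)$ is stationary, $A_i$ is a function of $Y_{i-k},\dots,Y_i$, and $\|A_i\|_2\le C(k+1)^2$ by Lemma 2.2 and (2.1). Bound the covariances at lags up to $k$ by the Cauchy–Schwarz inequality, and those at lags $k+d$, $d\ge1$, by Lemma 3.2. This gives

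$$\mathrm{var}_0\Big(\frac1n\sum_{i=1}^nA_i\Big)\le\frac{C(k+1)^4}{n}\Big(k+1+\sum_{d\ge1}\kappa^d\Big)\le\frac{C(k+1)^5}{n}.\tag{b}$$

The lemma follows from (a) and (b). □
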